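\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,esint}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\Sing}{Sing}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\newcommand{\R}{\mathbf R}
\newcommand{\AQ}{\mathcal A_Q}
\newcommand{\V}{\mathcal V}
\newcommand{\HH}{\mathcal H}
\newcommand{\ep}{\varepsilon}
\newcommand{\pt}[1]{[\![#1]\!]}

\begin{document}
\title[Regularity of mass maximizing currents]{Partial regularity of mass maximizing currents in pseudo-Riemannian manifolds}
\author{Claude}
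\date{Autonomous unpublished manuscript}

\begin{abstract}
Kim, McCann and Warren defined the mass of a current in a space with an indefinite metric. We show that an integral current which maximizes this mass is a smooth spacelike submanifold outside a closed set of mass zero. Apart from a set of codimension two, its only singular points are those at which it touches the light cone. The signature, the curvature and the multiplicity are arbitrary.
\end{abstract}
\maketitle

\section{Introduction}

This article develops the interior regularity theory for the pseudo-Riemannian mass of Kim, McCann and Warren \cite{KMW}.

Let $(N,h)$ be a smooth space oriented manifold of signature $(n,m)$, with $n\ge2$ and $m\ge1$. An $n$-form $\Psi$ has \emph{comass at least one} if $\Psi(\xi)\ge\|\xi\|_h$ for every positively oriented spacelike simple $n$-vector $\xi$. The \emph{mass} of a compactly supported $n$-current is
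\begin{equation}\label{mass}
\|T\|_h=\inf\{T(\Psi):\Psi\text{ has comass at least one}\}.
\end{equation}
It is shown in \cite{KMW} that the graph of an optimal transport map maximizes mass in its homology class, for a suitable metric on the product of source and target. This raises the question which De Giorgi and Almgren answered for definite metrics: how smooth is a current that is extremal for mass?

A point $p\in\spt T$ is \emph{regular} if near $p$ the current is an integer multiple of a smooth spacelike submanifold, and \emph{singular} otherwise. It is a \emph{null point} if there are $p_k\in\spt T\setminus\{p\}$ tending to $p$ such that, in a chart, $(p_k-p)/|p_k-p|$ tends to a null vector. Null points are singular. Our main result, Theorem~\ref{main}, says that there are few other singular points.

\begin{theorem}\label{intro}
Let $T$ be an integral current which locally maximizes mass among weakly spacelike, positively oriented integral currents. Away from $\spt\partial T$, the singular set of $T$ is closed and carries no mass, and the singular points which are not null form a set of Hausdorff dimension at most $n-2$.
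\end{theorem}

The bound $n-2$ is attained, and null points can fill an open subset of $\spt T$; see Remark~\ref{sharp}. Since maximizers are easy to produce, the theorem gives partially regular solutions of the Plateau problem (Corollary~\ref{plateau}). It also applies to all integral currents calibrated in the sense of Mealy \cite{Me} or of \cite{KMW}.

For achronal hypersurfaces, where $m=1$, more is known. Bartnik and Simon \cite{BS} and Bartnik \cite{Ba} proved that a maximizer is smooth and spacelike except along null geodesics running to its boundary. For $m\ge2$, smooth maximal graphs have been constructed in flat space by Li \cite{Li}, and in pseudo-hyperbolic space by Labourie, Toulisse and Wolf \cite{LTW} and Seppi, Smith and Toulisse \cite{SST}. Brendle, L\'eger, McCann and Rankin \cite{BLMR} estimate the slope of smooth optimal graphs under the Ma--Trudinger--Wang curvature condition. Troubat \cite{Tr} proves that volume maximizing sections exist in globally hyperbolic spaces of any signature. The closest result without a curvature condition is that of De Philippis and Figalli \cite{DF}: optimal maps between smooth densities are smooth off closed sets of measure zero. Their proof uses the Kantorovich potential, which has no counterpart here. We know of no published regularity theorem for maximizers in a general metric with $m\ge2$, even for single-valued graphs.

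The Riemannian model for Theorem~\ref{intro} is Almgren's theorem \cite{Al,DS3}. The new difficulty is that competitors must be weakly spacelike. This gradient constraint may be active, so the Euler--Lagrange equation is not available and the usual cutting and pasting is not allowed. We overcome this in Section~\ref{S:var}. Slight violations of the constraint are removed by the gradient flow of a function which is concave in null directions. Large violations on a small set are removed by a Lipschitz truncation, performed in the path metric of the many-sheeted graph.

The rest of the proof follows Almgren's plan, although we quote only his linear theory. Several of its ideas come from elsewhere. Hirsch and Spolaor \cite{HS} base their study of two-valued stationary Lipschitz graphs on higher integrability. Fitting exact solutions to the average of the sheets, and so obtaining decay faster than any power, is due to Brena, De Lellis and Franceschini \cite{BDF}. Such fits are glued and combined with a frequency function in the preprints \cite{OA1,OA2} on Euclidean stationary varifolds. In our version the fits are made on concentric balls whose radii shrink by a power of the error, and this takes the place of the center manifold.

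Section~\ref{S:cur} represents the currents as multiple-valued graphs. Sections~\ref{S:flat} and~\ref{S:uc} study a maximizer near a spacelike plane, and Section~\ref{S:main} proves the main theorem. The last section returns to the Plateau problem and to transportation.

\section{Admissible Currents in an Indefinite Metric}\label{S:cur}

Let $\mathcal C_p$ be the closure of the cone of positively oriented spacelike simple $n$-vectors at $p$. Using an auxiliary Riemannian metric, write a locally integer rectifiable current as $T=\theta\,\xi\,\HH^n$ with $\theta\ge0$.

\begin{definition}
The current $T$ is \emph{admissible} if $\xi\in\mathcal C$ almost everywhere. Its \emph{mass measure} is then $\mu_T=\theta\|\xi\|_h\HH^n$. An admissible cycle $T$ is \emph{maximizing} in an open set $U$ if $\mu_S(K)\le\mu_T(K)$ whenever $S$ is an admissible cycle equal to $T$ outside a compact set $K\subset U$. It is \emph{locally maximizing} if such sets $U$ cover $N$.
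\end{definition}

Cycles need not have compact support, so a current with boundary is treated by deleting $\spt\partial T$ from $N$. Since $\mathcal C_p$ contains no line, admissible currents do not cancel, and $\mu_{T+T'}=\mu_T+\mu_{T'}$. Thus \emph{if a sum of admissible cycles is maximizing, so is each summand}.

The following lemma identifies $\mu_T(N)$ with the mass \eqref{mass}.

\begin{lemma}\label{massformula}
Let $T$ be locally integer rectifiable and let $0\le\phi\in C_c(N)$. The infimum of $T(\phi\Psi)$ over forms of comass at least one is $\int\phi\,d\mu_T$ if $T$ is admissible in $\{\phi>0\}$, and $-\infty$ otherwise.
\end{lemma}

\begin{proof}
In suitable space oriented orthonormal coordinates, a nonzero simple $n$-vector is a nonzero multiple of the $n$-vector of a graph $y_i=\lambda_ix_i$, with $\lambda_i\ge0$. The form $\bigwedge_i(\cosh t_i\,dx_i-\sinh t_i\,dy_i)$ has comass one, and its value on this graph is $\prod(\cosh t_i-\lambda_i\sinh t_i)$. (Put $t_i=\lambda_i=0$ for $i>m$.) Varying the $t_i$ shows that the pointwise infimum of $\Psi(\xi)$ is $\|\xi\|_h$ if $\xi\in\mathcal C$, and $-\infty$ otherwise. Forms of comass at least one extend locally by an orthonormal frame, and are preserved by partitions of unity. Lusin's theorem applied to $\xi$ finishes the proof.
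\end{proof}

We use the space $(\AQ,\mathcal G)$ of unordered $Q$-tuples in $\R^m$. For $u=\sum_l\pt{u_l}$, let $\bar u$ be the average of the sheets and let $u^\circ=\sum_l\pt{u_l-\bar u}$. Formulas act sheet by sheet, and integrands are summed over the sheets. The \emph{slope} of $u$ is the essential supremum of the operator norms $\|Du_l\|$. We quote three facts from \cite{DS1,DS2}.

\begin{itemize}
\item[(Q1)] $\AQ$ is bi-Lipschitz to a subset of a Euclidean space onto which there is a Lipschitz retraction $\varrho$. We make this identification when applying $\varrho$. The theorems of Sobolev, Poincar\'e, Morrey and Rellich hold, and $W^{1,2}$ maps can be approximated by Lipschitz maps, with $L^2$ convergence of $|Du|$.
\item[(Q2)] A Lipschitz map $u$ is differentiable almost everywhere, with $Du_l=Du_j$ where $u_l=u_j$. On each segment it is a sum of $Q$ Lipschitz curves. Its graph is an integer rectifiable cycle over the interior of the domain.
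\item[(Q3)] A minimizer of $\int|Du|^2$ on a ball in $\R^n$ is continuous, and either $u^\circ\equiv0$ or $\{u^\circ=0\}$ has dimension at most $n-2$ \cite[Theorem 0.9, Proposition 3.22]{DS1}.
\end{itemize}

Let $h_0=dx^2-dy^2$ on $\R^n\times\R^m$. A chart is \emph{adapted} at $p$ if $p=0$, $h(0)=h_0$ and the $x$-plane is positively oriented. Near $p$ the admissible planes are then positively oriented graphs of matrices with $\|A\|\le L$, and $L\to1$ as the neighborhood shrinks.

\begin{lemma}\label{graph}
Suppose that the tangent planes of an integer rectifiable cycle $T$ are positively oriented graphs with $\|A\|\le L$. Near each $(x_0,y_0)\in\spt T$, it is the graph of a $Q$-valued map $u$ with $u(x_0)=Q\pt{y_0}$. The points of $u(x)$ and $u(x')$ can be matched at distances at most $L|x-x'|$.
\end{lemma}

\begin{proof}
Let $\nu_x=\sum_y\theta(x,y)\delta_y$ be the slice over $x$. For unit vectors $e$, the equation $\partial T=0$ gives
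\[
\Big|\partial_e\int\phi(y)\,d\nu_x\Big|\le L\int|D\phi|\,d\nu_x .
\]
Mollify in $x$, and follow along the line $x+te$ the test function $\chi(\dist(y,K)+Lt)$, with $\chi$ nonincreasing and $K$ compact. Its integral does not increase. So for $x,x'$ outside a null set, $\nu_{x'}(K)$ is at most the $\nu_x$-measure of the closed $L|x-x'|$-neighborhood of $K$. The slices are therefore locally bounded, and they extend continuously to all $x$ as integer valued measures with the same property. The point $y_0$ is an isolated atom of $\nu_{x_0}$, of some mass $Q$. Nearby slices have mass $Q$ near $y_0$, and the marriage lemma gives the matching.
\end{proof}

In particular, no limit of secants at $p$ is timelike. The \emph{multiplicity} $Q$ is thus the intersection number of $T$ with any small timelike $m$-disc through $p$, and does not depend on the chart. Also, $p$ fails to be null exactly when, for some $\lambda>0$,
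\begin{equation}\label{notnull}
h_p(X,X)\ge2\lambda|X|^2\qquad\text{whenever }p+X\in\spt T,\ |X|<\lambda .
\end{equation}

Let $F(x,y,A)$ be the square root of the determinant of the form induced by $h$ on the graph of $A$ if this form is nonnegative, and zero otherwise. Put $\V(u)=\int F(x,u,Du)$. We call $u$ admissible or maximizing when its graph is. To \emph{rescale} by $r$ is to pass to $u(rx)/r$ and to the metric with coefficients $h(rx,ry)$. Constants may always depend on $n,m,Q$.

\section{Variations which Respect the Light Cone}\label{S:var}

\subsection{Barriers}
We call a function $q$ on a chart a \emph{barrier} if $\nabla^2q\le2h-\lambda|\cdot|^2$ for some $\lambda>0$. Here $\nabla$ is the connection of $h$ and $|\cdot|$ is the Euclidean norm. The basic example is
\[
q_\lambda(X)=h_0(X,X)-\lambda|X|^2 .
\]
It is a barrier near the origin of an adapted chart, and on any bounded set on which $h$ is close enough to $h_0$ in $C^1$. If $\chi\ge0$ is smooth and nonincreasing, the field $V=-\chi(q)\nabla q$ satisfies
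\begin{equation}\label{barrier}
h(\nabla_\zeta V,\zeta)\ge\chi(q)\big(\lambda|\zeta|^2-2h(\zeta,\zeta)\big).
\end{equation}
A vector carried by the flow of $V$ obeys $\frac d{dt}h(\zeta,\zeta)=2h(\nabla_\zeta V,\zeta)$. By Gronwall's inequality the forward flow preserves admissibility, and it makes admissible planes spacelike wherever $\chi(q)>0$.

\begin{lemma}\label{flow}
Let the graph $T$ of $u$ be maximizing in $U$. Let $q$ be a barrier in $U$, and suppose that $\chi(q)$ has compact support in $\spt T\cap U$.

(a) Let $w$ be a Lipschitz $Q$-valued map whose graph agrees with $T$ outside a compact subset $K$ of the interior of $\{\chi(q)=1\}$. If its tangent vectors satisfy $h(\zeta,\zeta)\ge-\vartheta|\zeta|^2$ with $\vartheta$ small, then $\V(u)\ge\V(w)-C\sqrt\vartheta$.

(b) Let $W$ be a $C^2$ field. Suppose that near $\spt T$ it is supported in $\{\chi(q)=1\}$ and satisfies
\[
h(\nabla_\zeta W,\zeta)\ge a\,h(\zeta,\zeta)+S(\zeta,\zeta)-\vartheta\chi(q)|\zeta|^2,
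\]
where the bounded function $a$ and the form $S\ge0$ are supported in the same set. Then, with $\tr_T$ the trace in the induced metric,
\[
\int(na+\tr_TS)\,d\mu_T\le\frac{2n\vartheta}\lambda\int\chi(q)\,d\mu_T .
\]
\end{lemma}

The constants in (a) depend only on $\lambda$, on the sets involved, and on bounds for $h,h^{-1},q,\chi$ and the slopes.

\begin{proof}
(a) By \eqref{barrier}, flowing for time $C\vartheta$ turns the graph of $w$ into an admissible competitor. The induced form changes by $O(\vartheta)$, so the mass density changes by $O(\sqrt\vartheta)$.

(b) The flow of $W'=W+\vartheta V/\lambda$ preserves admissibility for small $t>0$, and multiplies the volume of each tangent plane by at least $e^{-Ct}$. Maximality and Fatou's lemma give $\int\tr_T\nabla W'\,d\mu_T\le0$. Now insert \eqref{barrier} and the hypothesis.
\end{proof}

\subsection{Repairing a competitor}
The next result allows us to compare a maximizer with maps that ignore the constraint.

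\begin{proposition}\label{repair}
There are $\ep_1,c>0$ with the following property. Let $\|h-h_0\|_{C^2(B_3\times B_1)}\le\ep_1$, and let $v:B_3\to\AQ$ be maximizing in $B_3\times B_1$ with $|v|\le\ep_1$. Let $\frac12\le\rho<\rho+\tau\le1$ and $B=B_{\rho+\tau}$. Suppose that $w$ is Lipschitz, equals $v$ outside $B_\rho$, and satisfies
\[
R:=\int_B|Dw|^{n+2}\le c\tau^{2n}.
\]
Then there is a map $\tilde w$ of slope at most $3$, with $|\tilde w|\le\frac12$ and $\tilde w=v$ outside $B$, such that
\[
|\{\tilde w\ne w\}|\le CR,\qquad\V(v)\ge\V(\tilde w)-CR .
\]
\end{proposition}

\begin{proof}
By Morrey's inequality $|w|$ is small. Let $K\subset\bar B$ be the set where the maximal function of $|Dw|^{n+2}1_B$ is at most $\delta^{n+2}$, with $\delta$ a small constant. Then $|B\setminus K|\le CR$, so $\dist(\cdot,K)\le CR^{1/n}$ on $B$. Morrey's inequality also gives
\[
\mathcal G(w(x),w(x'))\le C\delta|x-x'|\qquad(x\in K,\ x'\in\bar B).
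\]

Let $\Gamma$ be the graph of $w$ over $\bar B$, regarded as a set. For $p,p'\in\Gamma$, let $d_\Gamma(p,p')\in[0,\infty]$ be the infimum of the lengths of the projections to $\bar B$ of paths joining them in $\Gamma$. Consider a path of projected length $\ell$ starting over $x\in K$. Its vertical component stays in the union of the $Q$ balls of radius $C\delta\ell$ about the points of $w(x)$, and so in one component of this union. Therefore
\begin{equation}\label{intrinsic}
|y(p)-y(p')|\le C_1\delta\,d_\Gamma(p,p')\qquad\text{if $p$ lies over }K.
\end{equation}
By (Q2), segments lift to $\Gamma$. So every point of $\Gamma$ is within $d_\Gamma$-distance $CR^{1/n}$ of a point over $K$. Define $P:\Gamma\to\R^m$ by McShane's formula
\[
P^\alpha(p')=\inf\{y^\alpha(p)+C_1\delta\,d_\Gamma(p,p'):p\text{ lies over }K\}.
\]
By \eqref{intrinsic}, $P=y$ over $K$ and $|P-y|\le d:=CR^{1/n}$ everywhere. Along lifted segments $P$ is $C\delta$-Lipschitz. Hence $\sum_l\pt{(w_l,P_l)}$, where $P_l=P(x,w_l)$, is a Lipschitz $Q$-valued map into $\R^{2m}$. We fix $\delta$ so that $\|DP_l\|\le\frac12$.

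Let $\eta$ be a cutoff supported in $B$, equal to one on $B_\rho$, with $|D\eta|\le2/\tau$. Put
\[
\phi=\eta^{4n},\qquad\tilde w_l=(1-\phi)w_l+\phi P_l .
\]
Only the inequality for $\V$ remains to be checked. Fix a unit vector $e\in\R^n$. At the point $(x,w_l)$, the squared $h$-length of $(e,z)$ is a concave function of $z$. It is at least $\frac12$ at $z=\partial_eP_l$. If $\phi<1$ it is nonnegative at $z=\partial_ew_l$, because $w=v$ there. So it is at least $\phi/2$ at $(1-\phi)\partial_ew_l+\phi\,\partial_eP_l$. This vector differs from $\partial_e\tilde w_l$ by at most $d|D\phi|$, and the base point moves by at most $d\phi$. The squared length of $(e,\partial_e\tilde w_l)$ is thus at least
\[
\tfrac12\eta^{4n}-C(d/\tau)\eta^{4n-1}\ge-C(d/\tau)^{4n}.
\]
Apply Lemma~\ref{flow}(a) with $q=q_{1/2}$, taking $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$. The loss is $C(d/\tau)^{2n}\le CR^2\tau^{-2n}\le CR$.
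\end{proof}

\subsection{Limits of maximizers}

\begin{proposition}\label{compact}
Let $h_k\to h_0$ smoothly, and let $u_k$ be $h_k$-maximizing in open sets exhausting $\R^{n+m}$. Suppose that $u_k\to u$ locally uniformly, and that $h_0(X,X)\ge2\lambda|X|^2$ on the graph of $u$ for some $\lambda>0$. Then $u$ is $h_0$-maximizing in $\R^{n+m}$, and the mass measures converge. If $u=Q\pt0$, then $Du_k\to0$ in $L^2_{\rm loc}$.
\end{proposition}

\begin{proof}
The slope of $u$ is at most one. Suppose that $\Psi$ has $h_0$-comass at least one and $\ep>0$. On a compact set, $\Psi+\ep\,dx$ has $h_k$-comass at least one for large $k$. So by Lemma~\ref{massformula}, every limit of the mass measures is at most the mass measure of $u$. It therefore suffices to prove
\begin{equation}\label{liminf}
\liminf\V_{h_k}(u_k;B_R)\ge\V_{h_0}(g;B_R)
\end{equation}
for each $h_0$-admissible $g$ equal to $u$ outside $B_{R-1}$. (All competitors are graphs, by Lemma~\ref{graph}.)

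To glue $u_k$ to $u$ we merge nearby sheets, in the spirit of Almgren's almost-projections. Given $y_1,\dots,y_Q$ and $t>0$, join two of these points if their distance is at most $t$. Let $b_l^t$ be the barycenter of the component of $y_l$, so that $|b_l^t-y_l|\le Qt$. For small $\sigma$ put
\[
P_l=\frac1{|\log\sigma|}\int_{\sigma^2}^\sigma b_l^t\,\frac{dt}t .
\]
Then $|P_l-y_l|\le Q\sigma$, and $P_l=P_j$ if $|y_l-y_j|\le\sigma^2$. Now move each point by at most $\delta\le\sigma^2$. The components change only for $t$ in a set of measure at most $C\delta$, and for those $t$ the barycenters move by at most $Ct$. For other $t$ they move by at most $\delta$. So $P_l$ moves by at most $(1+C/|\log\sigma|)\delta$.

Define $P(x,y)=P_l(u(x))$ when $|y-u_l(x)|<\sigma^2/2$. For large $k$, the maps $P(x,u_k)$ and $P(x,u)$ coincide on $B_{R+1}$. Let $\eta=(1-||x|-R|/\sqrt\sigma)_+$. Consider the map equal to
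\[
g\ \text{ on }B_{R-1},\qquad(1-\eta)u+\eta P(x,u)\ \text{ on }B_R\setminus B_{R-1},
\]
and to $(1-\eta)u_k+\eta P(x,u_k)$ outside $B_R$. Its slope on $B_{R+1}$ is at most $1+C/|\log\sigma|+o(1)$. Apply Lemma~\ref{flow}(a) with $q=q_\lambda$ on a large bounded set. Letting $k\to\infty$ and then $\sigma\to0$ gives \eqref{liminf}.

The last assertion follows from the convergence of mass, since $F\le1-c|A|^2+o(1)$ on $h_k$-admissible planes.
\end{proof}

\section{What Happens near a Spacelike Plane}\label{S:flat}

A \emph{center} is a single-valued classical solution $\varphi$ of the Euler--Lagrange system of $\V$. We say that $\mathrm H(\ep)$ holds if $u:B_3\to\AQ$ is maximizing in $B_3\times B_2$, $\varphi$ is a center on $B_1$, and
\begin{gather*}
\|h-h_0\|_{C^8(B_3\times B_2)}\le\ep,\qquad|u|\le\ep,\qquad\|D\varphi\|_{C^{4,1/2}(B_1)}\le\ep,\\
\|u-\varphi\|_{W^{1,2}(B_1)}\le E\le\ep .
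\end{gather*}
In this section $\mathrm H(\ep)$ holds with $\ep\le\ep_0$, a small constant. Extend $\varphi$ to $B_3$ with norm at most $C\ep$, and use the coordinates $x$ and $z=y-\varphi(x)$. Proposition~\ref{repair} applies to $v=u-\varphi$ in these coordinates.

\subsection{A closed form attached to the center}
Along $z=0$, complete the square to write
\[
h=g(dx+b\,dz,dx+b\,dz)-k(dz,dz),
\]
with $g$ and $k$ positive definite. Let $\Phi$ be the pullback of $\sqrt{\det g}\,dx$ by $(x,z)\mapsto x+b(x)z$. Define $f(x,z,A)$ as the value of $\Phi$ on the graph of $A$, minus $F(x,z,A)$. Since $\Phi$ is closed,
\[
\int f(w)-\int f(v)=\V(v)-\V(w)
\]
for compactly supported Lipschitz modifications $w$ of $v$. Let $J(x,z,A)$ be the Hessian of $f$ in $(z,A)$ at $(0,0)$, as a quadratic form.

\begin{lemma}\label{integrand}
For $x\in B_1$, $|z|\le1$ and $\|A\|\le3$,
\[
|f-\tfrac12J|\le C(|z|+|A|)^3,\qquad f\ge c|A|^2-C|z|^2 .
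\]
Moreover there are matrices $\omega_i(x)$ and a form $\mathsf c(x)$ such that
\begin{equation}\label{J}
J(w)=a^{ij}\langle\nabla_iw,\nabla_jw\rangle+\mathsf c(w,w),\qquad\nabla_iw=\partial_iw+\omega_iw,
\end{equation}
where $a=g^{-1}$ and $\langle\cdot,\cdot\rangle=\sqrt{\det g}\;k$. The coefficients depend smoothly on the $3$-jet of $\varphi$, and are within $C\ep$ in $C^2$ of those of $|Dw|^2$.
\end{lemma}

\begin{proof}
With $\hat A=A(I+bA)^{-1}$ we have
\[
f(x,0,A)=\sqrt{\det g}\,\det(I+bA)\Big(1-\sqrt{\det(I-g^{-1}\hat A^Tk\hat A)}\Big),
\]
the last root being read as zero for inadmissible planes. This is at least $c|A|^2$, and equals $\frac12a^{ij}\langle A_i,A_j\rangle+O(|A|^3)$. Completing the square gives \eqref{J}, whether or not $\varphi$ is a center. Both $f$ and $f_A$ vanish at $(x,0,0)$. As $\varphi$ is a center, the Euler--Lagrange equation makes $f_z$ vanish there too. Taylor's theorem gives the first inequality, and the second for small $(z,A)$. For small $z$ and the remaining $A$, the second follows by continuity from the case $z=0$. For the remaining $z$ it follows from the boundedness of $f$.
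\end{proof}

Subtracting $\Phi$ has given $J$ a scalar principal part, which is what unique continuation will require. Put
\[
\mathcal R(w;B)=\int_B|w|^3+|Dw|^3+|Dw|^{n+2}.
\]
Under the hypotheses of Proposition~\ref{repair}, we obtain
\begin{equation}\label{compare}
\int_Bf(v)\le\int_Bf(\tilde w)+CR\le\frac12\int_BJ(w)+C\mathcal R(w;B),
\end{equation}
because $f(\tilde w)\le C$ and $J(w)\ge-C$ on the set $\{\tilde w\ne w\}$. The outer inequality holds also on smaller balls, and for summands of $v$, whenever those hypotheses hold after a translation and a rescaling.

\subsection{Higher integrability}

\begin{lemma}\label{gehring}
There is $\kappa\in(0,1)$ such that, for $0<\tau\le\frac14$,
\begin{equation}\label{higher}
\mathcal R(v;B_{1-\tau})\le C\int_{B_{1-\tau}}(|v|+|Dv|)^{2+\kappa}\le C\tau^{-C}E^{2+\kappa}.
\end{equation}
For every Lipschitz $w$ equal to $v$ outside $B'=B_{1-2\tau}$,
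\begin{equation}\label{almost}
\int_{B'}J(v)\le\int_{B'}J(w)+C\tau^{-C}\big(E^{2+\kappa}+\mathcal R(w;B')\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\alpha=2n/(n+2)$ and fix a small $\delta>0$. We claim that for concentric balls with any center and $B_{3r}\subset B_1$,
\begin{equation}\label{reverse}
\fint_{B_{r/2}}|Dv|^2\le C\delta\fint_{B_{3r}}|Dv|^2+C_\delta\Big(\fint_{B_{3r}}|Dv|^\alpha\Big)^{2/\alpha}+C\fint_{B_{3r}}|v|^2 .
\end{equation}
Since $|Dv|\le C$, this is trivial unless $\fint_{B_{3r}}|Dv|^2$ is below a threshold, which we may choose in terms of $\delta$. By Morrey's inequality, the oscillation of $v$ on $B_{3r}$ is then as small a multiple of $r$ as we wish. So $v$ splits there into at most $Q$ summands, each taking its values in a ball of radius much smaller than $\delta r$. Each summand is maximizing. It suffices to treat one, which we again call $v$.

By the Sobolev--Poincar\'e inequality, $v$ has a value $v_0$ with
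\[
\fint_{B_{3r}}\mathcal G(v,v_0)^2\le Cr^2\Big(\fint_{B_{3r}}|Dv|^\alpha\Big)^{2/\alpha}.
\]
Choose a shell $S=B_{(\rho+\delta)r}\setminus B_{(\rho-\delta)r}$ in $B_r\setminus B_{r/2}$ with $\int_S|Dv|^2\le C\delta\int_{B_r}|Dv|^2$. Let $\eta$ be a cutoff between $B_{(\rho-\delta)r}$ and $B_{\rho r}$, and put $w=\varrho((1-\eta)v+\eta v_0)$. This map is constant on the inner ball. On $S$,
\[
|Dw|\le C|Dv|+C\mathcal G(v,v_0)/(\delta r)\le C,
\]
and everywhere $|w|\le C|v|+C\mathcal G(v,v_0)$. If the threshold is small, \eqref{compare} applies on $B_{(\rho+\delta)r}$. Together with Lemma~\ref{integrand} it gives
\[
\int_{B_{r/2}}|Dv|^2\le C\int_S|Dw|^2+C\int_{B_r}(|v|^2+|w|^2),
\]
which proves \eqref{reverse}.

For small $\delta$, Gehring's lemma in the form of \cite[Chapter V, Proposition 1.1]{Gi} now bounds interior $L^{2+\kappa}$ averages of $Dv$ by the $L^2$ average of $Dv$ and the $L^{2+\kappa}$ average of $v$. Sobolev's inequality and a covering give the second inequality in \eqref{higher}. The first holds because $v$ and $Dv$ are bounded.

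If $\mathcal R(w;B_{1-\tau})\le c\tau^{2n}$, then \eqref{almost} follows from \eqref{compare}, Lemma~\ref{integrand} and \eqref{higher}. Otherwise it follows from \eqref{higher} and the bounds $\int_{B'}J(v)\le C$ and $\int_{B'}J(w)\ge-C-C\mathcal R(w;B')$.
\end{proof}

\subsection{Improving the center}
We state the next result on a ball of any radius, with unscaled norms.

\begin{proposition}\label{improve}
There are $\gamma,\beta_0\in(0,\frac14)$ with the following property. Let $h,u$ be as in $\mathrm H(\ep_0)$, let $r\le1$, and suppose $|u|\le\ep_0r$ on $B_{3r}$. Let $\varphi$ be a center on $B_r$, and assume
\[
\|D\varphi\|_{C^{4,1/2}(B_r)}\le\ep_0,\qquad\|u-\varphi\|_{W^{1,2}(B_r)}\le E,\qquad0<E^{\beta_0}\le\tau\le r/2 .
\]

(a) There is a center $\varphi'$ on $B_{r-\tau}$ such that, on that ball,
\[
\|\varphi'-\varphi\|_{C^{5,1/2}}\le E^{1/2},\qquad\|u-\varphi'\|_{W^{1,2}}\le\|u^\circ\|_{W^{1,2}}+E^{1+\gamma}.
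\]

(b) Let the function $\eta$ and the field $X$ vanish outside $B_{r-\tau}$ and have $C^{1,1}$ norm at most one. The derivatives at $t=0$ of $\int J((1+t\eta)u^\circ)$ and of $\int J(u^\circ\circ(\mathrm{id}+tX))$ are at most $E^{2+\gamma}$ in absolute value.
\end{proposition}

\begin{proof}
Take $\gamma=\kappa/4$. Any factor $C\tau^{-C}$ is at most $E^{-\gamma}$ once $\beta_0$ is small. Rescaling to $r=1$ produces only such factors, so we assume $r=1$. We also write $3\tau$ for $\tau$. Note that $v^\circ=u^\circ$, and that $J(w)=J(w^\circ)+QJ(\bar w)$ for every $w$.

(a) Let $\zeta$ minimize $\int_{B'}J$ among single-valued maps equal to $\bar v$ on $\partial B'$. Its equation is the linearization at $\varphi$ of the equation for centers, and is a small perturbation of Laplace's equation. So $\|\zeta\|_{W^{1,p}(B')}\le C\|\bar v\|_{W^{1,p}(B')}$ for $p=2,3,n+2$. Use $w=v^\circ+\zeta$ in \eqref{almost}, after approximating $\zeta-\bar v$ in $W^{1,n+2}_0$ by smooth maps. This gives
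\[
c\|\bar v-\zeta\|^2_{W^{1,2}(B')}\le\int_{B'}J(\bar v)-\int_{B'}J(\zeta)\le C\tau^{-C}E^{2+\kappa}.
\]
By interior Schauder estimates, $\|\zeta\|_{C^{5,1/2}(B_{1-3\tau})}\le C\tau^{-C}E$. On this ball, the Schauder theory of the Dirichlet problem and the contraction principle give a center $\varphi'=\varphi+\zeta+\zeta'$ with $\|\zeta'\|_{C^{5,1/2}}\le C\|\zeta\|^2_{C^{5,1/2}}$. It has the stated properties.

(b) Let $w_t$ be either variation. It has average zero, and $\mathcal R(\bar v+w_t;B')\le C\mathcal R(v;B')$ for small $|t|$. Thus \eqref{almost} gives
\[
\int J(w_t)\ge\int J(w_0)-C\tau^{-C}E^{2+\kappa}.
\]
On the other hand, $\int J(w_t)$ differs from its first order expansion by at most $Ct^2E^2$. For the second variation this is seen by changing variables. Take $t=\pm E^{\kappa/2}$.
\end{proof}

\section{Unique Continuation}\label{S:uc}

We measure the separation of the sheets by $\Delta(r)=\|u^\circ\|_{W^{1,2}(B_r)}$.

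\begin{proposition}\label{uc}
There are $\ep_2>0$ and $K_0$ with the following property. Assume $\mathrm H(\ep_2)$, $h(0)=h_0$, $|u(x)|\le\ep_2|x|$, and $\Delta(r)\le\ep_2r^{K_0}$ for $r\le1$. If $|u(x)|=o(|x|)$ and $\Delta(r)=O(r^K)$ for every $K$, then the origin is a regular point.
\end{proposition}

\begin{proof}
\emph{Step 1: a sequence of centers.} Let $\beta=\min(\beta_0,\gamma/5,1/n)$ and $K_0=20/\beta$. Starting from $r_0=1$, $E_0=\ep_2$ and $\varphi_0=\varphi$, define
\[
\tau_j=E_j^\beta,\qquad r_{j+1}=r_j-\tau_j,\qquad E_{j+1}=\min\{E_j,\ \Delta(r_j)+E_j^{1+\gamma}\}.
\]
Then $\tau_{j+1}\le\max\{(2\Delta(r_j))^\beta,(2E_0^\gamma)^\beta\tau_j\}$. For small $\ep_2$ it follows by induction that
\begin{equation}\label{steps}
\tau_j\le(r_j/2)^{20}.
\end{equation}
In particular $\sum\tau_j\le1$ and $E_j\to0$. At each step we either keep the center or apply Proposition~\ref{improve}(a). This gives centers $\varphi_j$ on $B_{r_j}$ with
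\[
\Delta(r_j)\le\|u-\varphi_j\|_{W^{1,2}(B_{r_j})}\le E_j,\qquad\|\varphi_{j+1}-\varphi_j\|_{C^{5,1/2}(B_{r_{j+1}})}\le\tau_jE_j^{1/4}.
\]
The second bound keeps the norm of $D\varphi_j$ below $\ep_0$.

If $\lim r_j>0$, the centers converge near the origin to a center $\varphi_\infty$, and $u=Q\pt{\varphi_\infty}$ there. Centers of small slope are smooth, so we are done. We assume $r_j\to0$ and seek a contradiction.

Extend each $\varphi_{j+1}-\varphi_j$ to $B_1$ by Whitney's theorem, whose constant does not depend on the radius. Add all these extensions to $\varphi_0$. The sum $\varphi_*$ satisfies
\[
\|\varphi_*-\varphi_j\|_{C^5(B_{r_j})}\le CE_j^{1/4}\le Cr_j^{5n}.
\]
Since $|u|=o(|x|)$, both $\varphi_*$ and $D\varphi_*$ vanish at the origin. From now on $J$ is the form \eqref{J} belonging to $\varphi_*$, so $a(0)=I$. Put $e(r)=E_j^{2+\gamma}$ for $r_{j+2}<r\le r_{j+1}$. By Proposition~\ref{improve}(b) and the last display, the first variations of $\int J$ at $w=u^\circ$ which are supported in $\bar B_r$ are bounded by $Ce(r)$ times the $C^{1,1}$ norm of $\eta$ or $X$.

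\emph{Step 2: the frequency.} Following Garofalo and Lin \cite{GL}, put
\[
\lambda(x)=a(x)x\cdot x/|x|^2,\qquad Y=a(x)x/\lambda(x).
\]
Then $Y\in C^{1,1}$, $Y\cdot x=|x|^2$ and $DY=I+O(|x|)$. Let $\phi=(1-|x|^2/r^2)_+^2$ and $\psi=4(1-|x|^2/r^2)_+$, so that $a\,D\phi=-r^{-2}\psi\lambda Y$. Using the norms in \eqref{J}, set
\begin{gather*}
H=\int\psi\lambda|w|^2,\qquad D=r^2\int\phi|\nabla w|^2,\\
L=\int\psi\lambda\langle w,\nabla_Yw\rangle,\qquad G=\int\psi\lambda|\nabla_Yw|^2 .
\end{gather*}
These functions of $r$ satisfy
\begin{align}
rH'&=nH+2L+O(rH),\label{f1}\\
D&=L+O(r^2H+e),\label{f2}\\
rD'&=nD+2G+O\big(r\sqrt{GH}+rD+rH+e\big).\label{f3}
\end{align}
Indeed $rH'=-\int(ax\cdot D\psi)|w|^2$, and integration by parts gives \eqref{f1}. The variation $\eta=\phi$, multiplied by $r^2$, gives \eqref{f2}. The first variation along $X=\phi Y$ is
\[
\int2a^{il}\langle\nabla_lw,\partial_jw\rangle\partial_iX^j-J\dv X-J_x\cdot X .
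\]
Multiplied by $r^2$, it equals $(2-n)D-2G+\int\psi|x|^2|\nabla w|^2$, up to the errors shown in \eqref{f3}. Since $rD'=2D+\int\psi|x|^2|\nabla w|^2$, this proves \eqref{f3}.

Let $I=D/H$. Suppose that $r$ is small, $e\le rH$ and $I\ge1$. Then $|L-D|\le CrH$ and $\sqrt{GH}\ge L\ge H/2$. It follows that $2G-Cr\sqrt{GH}\ge2L^2/H-CrL$, and so
\[
\frac{rI'}I\ge\frac{2L}D\cdot\frac{L-D}H-Cr\ge-Cr .
\]
Hence, for small $r'$,
\begin{equation}\label{mono}
I(r)\le C\max\{1,I(r')\}\qquad\text{if }e(t)\le tH(t)\text{ for all }t\in[r,r'].
\end{equation}
We shall also use the elementary bound
\begin{equation}\label{inner}
\Delta(\rho)^2\le C(r-\rho)^{-2}(D+H)(r)\qquad(\rho<r).
\end{equation}

\emph{Step 3: a starting radius.} The argument is that of Borel's growth lemma. Let $\sigma_i=\tau_i^{1/10}$, so that $\sigma_i\le r_i^2$. We claim that
\begin{equation}\label{start}
\Delta(r_i-\sigma_i)\ge E_i/4\qquad\text{for infinitely many }i.
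\end{equation}
Suppose not. Take $i$ large, and let $i'$ be the first index with $r_{i'}\le r_i-\sigma_i$. Then $E_{i'+1}\le E_i/2$ and $r_{i'+1}\ge r_i-3\sigma_i$. Repeating this gives $\lim r_j\ge r_i-C\sigma_i>0$, contrary to our assumption. This proves \eqref{start}, and shows that $H>0$.

Fix a large $i$ as in \eqref{start}. On $[r_{i+3},r_{i+1}]$ we have $D,G,H\le CE_i^2$. There \eqref{inner} and \eqref{f2} give
\[
c\sigma_i^2E_i^2\le D+H\le CE_i\sqrt H+CE_i^{2+\gamma}.
\]
Therefore
\begin{equation}\label{base}
H\ge c\tau_i^{2/5}E_i^2,\qquad I\le C\tau_i^{-2/5}\qquad\text{on }[r_{i+3},r_{i+1}].
\end{equation}

\emph{Step 4: propagation.} Put $\Lambda=\tau_i^{-1/2}$. Call $r\le r_{i+1}$ \emph{good} if $e(t)\le tH(t)$ on $[r,r_{i+1}]$. At good radii, \eqref{mono} and \eqref{base} give $I\le\Lambda$. Then \eqref{f1} and \eqref{f2} give $0\le rH'\le C\Lambda H$. For $j\ge i$, the number $\Lambda\tau_j/r_j\le\tau_j^{1/2}/r_j$ is small by \eqref{steps}. So $H$ varies by a factor at most $2$ on the good part of each interval $[r_{j+1},r_j]$.

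We prove by induction on $j\ge i$ that
\begin{equation}\label{induct}
r_{j+1}\text{ is good},\qquad H(r_{j+1})\ge\tau_j^4E_j^2 .
\end{equation}
Since $E_j^\gamma\le\tau_j^5$, the cases $j\le i+2$ follow from \eqref{base}. Assume \eqref{induct} for some $j\ge i+2$. On $[r_{j+2},r_{j+1}]$ we have $e\le\tau_jH(r_{j+1})$. The radius thus stays good as long as $H\ge H(r_{j+1})/4$, while at good radii $H\ge H(r_{j+1})/2$. By continuity, $r_{j+2}$ is good and $H(r_{j+2})\ge H(r_{j+1})/2$.

If $E_{j+1}\le E_j/2$, this proves \eqref{induct} for $j+1$. Otherwise the recursion gives $E_{j+1}\le2\Delta(r_j)$, and by \eqref{inner}
\[
E_{j+1}^2\le C\tau_{j-1}^{-2}\Lambda H(r_{j-1})\le C\tau_{j+1}^{-3}H(r_{j+2}).
\]
As $i$ is large, this again proves \eqref{induct} for $j+1$.

All small radii are therefore good, and $H(r)\ge cr^{C\Lambda}$. This contradicts $H\le C\Delta^2=O(r^K)$ for all $K$.
\end{proof}

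\section{The Singular Set Is Small}\label{S:main}

Fix $s\in(n-2,n)$, and let $\HH^s_\infty$ denote Hausdorff content.

\subsection{Many points of full multiplicity force regularity}
Let $Z=\{x:u^\circ(x)=0\}$. Given $c_0>0$, call a radius $r$ \emph{thick} if $\HH^s_\infty(Z\cap\bar B_{r/2})\ge c_0r^s$.

\begin{lemma}\label{collapse}
Given $c_0,\sigma>0$, there is $\ep>0$ such that if $\mathrm H(\ep)$ holds and the radius $1$ is thick, then $\Delta(\frac12)\le\sigma E$.
\end{lemma}

\begin{proof}
Take counterexamples with $\ep_k\to0$, and put $v_k=(u_k-\varphi_k)/E_k$. A subsequence converges in $L^2$ to some $v_\infty\in W^{1,2}(B_1)$. By \eqref{higher}, $Dv_k$ is locally bounded in $L^{2+\kappa}$.

Let $\frac12<\rho<1$, and let $g\in W^{1,2}$ equal $v_\infty$ outside $B_\rho$. Let $g'$ be a Lipschitz approximation of $g$, and let $\eta$ be a cutoff across the shell $S=B_{\rho+\delta}\setminus B_\rho$. Use $E_k\varrho(\eta g'+(1-\eta)v_k)$ as the competitor in \eqref{almost}. The error term is $o(E_k^2)$, and the coefficients of $J$ tend to those of the Dirichlet integral. So
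\[
\limsup\int_{B_\rho}|Dv_k|^2\le\int_{B_\rho}|Dg'|^2+C\limsup\int_S\big(|Dv_k|^2+|Dg'|^2+\delta^{-2}\mathcal G(v_k,g')^2\big).
\]
Let $g'\to g$ and then $\delta\to0$. By lower semicontinuity, $v_\infty$ minimizes the Dirichlet integral on $B_\rho$ and the energies converge. In particular $v_\infty$ is continuous.

Frostman's lemma gives probability measures $\nu_k$ on $Z_k\cap\bar B_{1/2}$ with $\nu_k(B_t(x))\le Ct^s$. Let $\nu$ be a weak limit, and let $f_k=|v_k^\circ|$. For a mollifier $\eta_t$, the inequalities of Poincar\'e and Cauchy--Schwarz give
\[
\int|f_k*\eta_t-f_k*\eta_{t/2}|\,d\nu_k\le Ct^{1+(s-n)/2}\|Df_k\|_{L^2}.
\]
Sum over dyadic scales and use $f_k=0$ on $\spt\nu_k$. We obtain $\int f_k*\eta_t\,d\nu_k\le Ct^{1+(s-n)/2}$. Letting $k\to\infty$ and then $t\to0$ shows that $v_\infty^\circ$ vanishes on $\spt\nu$. This set has dimension at least $s$, so $v_\infty^\circ\equiv0$ by (Q3).

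Now $|Dv_k^\circ|^2=|Dv_k|^2-Q|D\bar v_k|^2$, and the energies converge. Hence $v_k^\circ\to0$ in $W^{1,2}(B_{1/2})$, a contradiction.
\end{proof}

\begin{proposition}\label{criterion}
Let $u$ be maximizing near the origin of an adapted chart, with $u(0)=Q\pt0$. Suppose that there are $c_0,\nu>0$ and $\rho_k\to0$ such that
\begin{itemize}
\item[(i)] $u(\rho_kx)/\rho_k\to Q\pt0$ locally uniformly;
\item[(ii)] for all $k$ and $j$, at least $\nu j$ of the radii $2^{-i}\rho_k$, $0\le i<j$, are thick.
\end{itemize}
Then the origin is a regular point.
\end{proposition}

\begin{proof}
Given $K\ge1$, choose $\sigma$ with $2^{1+n/2}(2\sigma)^\nu\le2^{-K}$. Let $\ep$ be small enough for Lemma~\ref{collapse} and for Proposition~\ref{improve} with $\tau=\frac12$, and such that $\ep^\gamma\le\sigma$.

Rescale by $\rho_k$. The implicit function theorem gives centers on $B_1$ which tend to zero as $k\to\infty$. So by Proposition~\ref{compact}, $\mathrm H(\ep')$ holds for large $k$, with $\ep'$ as small as we wish in terms of $\ep$ and $K$. Put $E_0=\ep'$.

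Now rescale repeatedly by $\frac12$. If the current radius is not thick, keep the center and take $E_{j+1}=2^{1+n/2}E_j$. If it is thick, use Proposition~\ref{improve}(a) and Lemma~\ref{collapse}, and take $E_{j+1}=2^{1+n/2}\,2\sigma E_j$. By (ii), $E_j\le2^{-Kj}\ep'$ as long as $\mathrm H(\ep)$ persists.

It does persist. The norm of $D\varphi_j$ is at most $\ep'+\sum E_i^{1/2}$. As $u$ is Lipschitz and vanishes at the origin, its $j$th rescaling is bounded on $B_1$ by $C(\|D\varphi_j\|_\infty+E_j^{2/(n+2)})$. This bounds the $(j+2)$nd rescaling on $B_3$, and the first two are controlled by $\mathrm H(\ep')$.

We conclude that $|u(x)|\le\ep|x|$ and $\Delta(r)\le\ep r^K$ after rescaling by $\rho_k$. Since $K$ is arbitrarily large and $\ep$ arbitrarily small, Proposition~\ref{uc} applies.
\end{proof}

\subsection{Blowing up at a point which is not null}
We must now produce the planes required in (i). Let $\psi(t)=(1-t)_+^3$. For a point $p$ satisfying \eqref{notnull} and small $r$, put
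\[
M_p(r)=\int_{|X|<\lambda}\psi\big(h_p(X,X)/r^2\big)\,d\mu_T(p+X).
\]

\begin{lemma}\label{density}
If $T$ is locally maximizing and $p$ is not null, then $r^{-n}M_p(r)$ has a finite limit as $r\to0$.
\end{lemma}

\begin{proof}
Let $q=h_p(X,X)$ and $W=-\frac12\psi(q/r^2)\nabla q$. By \eqref{notnull}, only the region $|X|\le Cr$ is involved, and it has mass at most $Cr^n$. There $\nabla^2q=2h+O(r)$. Apply Lemma~\ref{flow}(b) with the barrier $q-\lambda|X|^2$, cut off at level $Cr^2$, and with
\[
a=-\psi,\qquad S=\frac{|\psi'|}{2r^2}\,dq^2,\qquad\vartheta=Cr .
\]
Normal spaces are negative definite, so $\tr_Tdq^2\ge h(\nabla q,\nabla q)=4q+O(r^3)$. We obtain $rM_p'-nM_p\le Cr^{n+1}$. Thus the bounded function $r^{-n}M_p(r)-Cr$ is monotone.
\end{proof}

Let $T$ be maximizing in $(\R^{n+m},h_0)$. Call $p\in\spt T$ a \emph{vertex} if \eqref{notnull} holds with no restriction on $|X|$, and $r^{-n}M_p(r)$, likewise unrestricted, is constant for $r>0$.

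\begin{proposition}\label{plane}
Let $T$ be the graph of an entire $Q$-valued map, maximizing in $(\R^{n+m},h_0)$. If the origin is a vertex and the vertices span a space $P$ of dimension at least $n-1$, then $T$ is $Q$ times a spacelike plane.
\end{proposition}

\begin{proof}
We first show that every nonzero admissible cycle $T'$ which is a summand of $T$ has positive mass over each half-space $\{\ell(x)<0\}$, with $\ell\ne0$ linear. By Lemma~\ref{graph}, $T'$ is an entire graph. For small $\lambda$, the barrier $q_\lambda+\ell$ is negative on a nonempty bounded part of $\spt T'$, and this part lies over $\{\ell<0\}$. Take $\chi$ positive exactly on $(-\infty,0)$. The flow \eqref{barrier} makes this part spacelike and fixes the rest. If it had no mass, $T'$ would not be maximizing. In particular $\mu_T\ne0$.

Next let $X$ be the position vector from a vertex, let $q=h_0(X,X)$, and let $\phi\in C_c^\infty$. Take $r$ so large that $\psi_r(q)=\psi(q/r^2)$ has negative derivative on $\spt\phi$. Consider $W=(\ep\phi-\psi_r(q))X$. Writing $X^\flat=h_0(X,\cdot)$, the form
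\[
S=2|\psi_r'|(X^\flat)^2+\ep\,d\phi\,X^\flat+C\ep^2d\phi^2
\]
is nonnegative for large $C$. So Lemma~\ref{flow}(b) applies with $a=\ep\phi-\psi_r$ and $\vartheta=C\ep^2$. At a vertex, $\int(n\psi_r+2q\psi_r')\,d\mu_T=0$. Splitting $X$ into tangential and normal parts, we find
\[
-2\int|\psi_r'|\,h_0(X^\perp,X^\perp)\,d\mu_T+\ep\int\big(n\phi+d\phi(X^\top)\big)\,d\mu_T\le C\ep^2 .
\]
The choice $\ep=0$ shows that $X^\perp=0$ almost everywhere for $\mu_T$. Small $\ep$ of both signs then gives $\int(n\phi+d\phi(X))\,d\mu_T=0$. Thus $\mu_T$ is homogeneous of degree $n$ about each vertex.

Composing dilations, we see that $\mu_T$ is invariant under translations in $P$. Also, $P$ lies in $\mu_T$-almost every tangent plane, so it is spacelike. If $\dim P=n$, replace it by a hyperplane in $P$. Now $\spt\mu_T$ is a union of half-planes bounded by $P$. They lie in the graph, so there are finitely many. By the invariance of $\mu_T$, each is spacelike and $T$ has constant multiplicity almost everywhere on it.

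Two of these half-planes lying over opposite sides of the projection of $P$ form a cycle which is a summand of $T$, and hence is maximizing. Small deformations of this cycle are admissible. So the two conormals along $P$ cancel, and the half-planes form a plane. Remove such pairs for as long as possible. The remainder has no mass over a half-space, so it is zero by the first paragraph. Since the pairing was arbitrary, all the planes coincide.
\end{proof}

\subsection{Choosing the point}
Let $K\subset\R^d$ be compact. Call a dyadic cube $D$, of side $\ell(D)$, \emph{thick} if $K\cap D$ has no cover by dyadic subcubes with $\sum\ell^s<\ell(D)^s$. In that case $\HH^s_\infty(K\cap D)\ge c\,\ell(D)^s$. The following is a standard type of stopping argument, combined with Pliss's lemma.

\begin{lemma}\label{thick}
If $\dim K>s$, there are $p\in K$, $\nu>0$ and $j_k\to\infty$ with the following property. For all $k$ and $j$, at least $\nu j$ of the dyadic cubes containing $p$ of generations $j_k,\dots,j_k+j-1$ are thick.
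\end{lemma}

\begin{proof}
Choose $\nu>0$ with $s+2d\nu<\dim K$. Starting from the unit cubes which meet $K$, build a forest. The children of a thick cube are its $2^d$ dyadic children. The children of any other cube $D$ form a disjoint cover of $K\cap D$ with $\sum\ell^s<\ell(D)^s$. Give a cube with $t$ thick ancestors in the forest the weight $\ell^s2^{-dt}$. The children of a cube weigh no more in total than the cube itself, so disjoint families have bounded total weight.

Suppose that for every $p\in K$ the thick generations have lower density less than $2\nu$. Then each $p$ lies in arbitrarily small cubes of the forest with weight at least $\ell^{s+2d\nu}$. This gives $\HH^{s+2d\nu}(K)<\infty$, which is false. So for some $p$, the number of thick generations before $j$, minus $\nu j$, tends to infinity. Take for $j_k$ the indices at which this sequence is no larger than at any later index.
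\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $(N,h)$ be a smooth space oriented manifold of signature $(n,m)$, with $n\ge2$ and $m\ge1$. Let $T$ be a locally maximizing admissible cycle. Then its singular set $\Sing T$ is closed, and
\[
\dim\{p\in\Sing T:p\text{ is not null}\}\le n-2,\qquad\mu_T(\Sing T)=0 .
\]
The regular part has zero mean curvature. If the tangent planes of $T$ lie, locally, in a compact set of spacelike planes, then $\dim\Sing T\le n-2$.
\end{theorem}

\begin{proof}
The regular set is open by definition. Near a regular point all small variations are admissible, so the mean curvature vanishes.

Suppose that the dimension bound fails. By countable decomposition and \cite[Theorem 8.13]{Ma}, some chart contains a compact set $K$ of singular points with the following properties. We have $0<\HH^{s'}(K)<\infty$ for some $s'>s>n-2$. All points of $K$ have the same multiplicity $Q$, and they satisfy \eqref{notnull} with the same $\lambda$. By Egorov's theorem we may also assume that the convergence in Lemma~\ref{density} is uniform on $K$.

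Take $p$ and $j_k$ from Lemma~\ref{thick}. Make the chart adapted at $p$ by an affine map, and rescale by $2^{-j_k}$. By Lemma~\ref{graph} and Proposition~\ref{compact}, a subsequence converges to a maximizer $T_\infty$ in flat space, with convergence of the mass measures. The cube of generation $j_k$ containing $p$ is thick. So the rescaled parts of $K$ in the closures of these cubes subconverge to a compact set $K_\infty\ni0$ with $\HH^s_\infty(K_\infty)>0$. By the uniformity on $K$, every point of $K_\infty$ is a vertex of $T_\infty$. As $s>n-2$, Proposition~\ref{plane} shows that $T_\infty$ is a multiple of a spacelike plane.

Make this plane horizontal by an isometry of $h_0$, and write $T$ near $p$ as a $Q$-valued graph over it. Near $p$, the projection is a bi-Lipschitz map from $K$ into $Z$. Hence the hypotheses of Proposition~\ref{criterion} hold with $\rho_k=C2^{-j_k}$, for suitable $C$ and $c_0$. So $p$ is regular, a contradiction.

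By (Q2), at $\mu_T$-almost every point the sheets through that point have a common spacelike tangent plane. Such a point is not null. Since sets of dimension at most $n-2$ carry no mass, $\mu_T(\Sing T)=0$. Under the last hypothesis of the theorem we may take $L<1$ in Lemma~\ref{graph} near the origin of any adapted chart, and then there are no null points.
\end{proof}

\section{Application to the Plateau Problem and to Transportation}

\begin{corollary}\label{plateau}
Let $T_0$ be a compactly supported admissible integral current. Assume either that $(N,h)=(\R^{n+m},h_0)$, or that $N$ is closed and carries a closed $n$-form which is positive on $\mathcal C\setminus\{0\}$. Then the mass \eqref{mass} attains its maximum among compactly supported integral currents homologous to $T_0$. Every maximizer satisfies the conclusions of Theorem~\ref{main} in $N\setminus\spt\partial T_0$.
\end{corollary}

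\begin{proof}
By Lemma~\ref{massformula}, a maximizing sequence may be taken admissible. The closed form, which in flat space is $dx$, bounds its Riemannian mass.

In flat space the supports are bounded as well. Indeed, the projection to $\R^n$ is determined by $\partial T_0$ and involves no cancellation. By Lemma~\ref{graph}, a ray in $\R^n$ can be lifted with slope at most one, from any point of the support, until the lift meets $\spt\partial T_0$.

The Federer--Fleming theorem gives a limit in the same class. Mass is an infimum of continuous functionals, so the limit is a maximizer. Every maximizer is admissible by Lemma~\ref{massformula}, and is maximizing in coordinate balls which miss $\spt\partial T_0$.
\end{proof}

Let $c$ be a smooth cost with $\det D\bar Dc\ne0$ on an open set $N\subset M\times\bar M$, and let $\rho,\bar\rho$ be smooth positive densities on the factors. It is shown in \cite[Section 3]{KMW} that, for the metric $h^{\rho,\bar\rho}$ and the orientations defined there, $\frac12(\rho+\bar\rho)$ is a calibration. Both $\rho$ and $\bar\rho$ are nonnegative on admissible planes, and they agree on calibrated ones. Calibrated cycles are therefore weak solutions of the transport equation which may have many branched sheets and no global potential.

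\begin{corollary}
Let $T$ be an admissible cycle in $N$ on whose tangent planes this calibration equals the volume. Then $\Sing T$ projects to sets of measure zero in both $M$ and $\bar M$. Near each of its other points, $T$ is a multiple of the graph of a smooth diffeomorphism carrying $\rho$ to $\bar\rho$.
\end{corollary}

\begin{proof}
The cycle is locally maximizing by Stokes' theorem. By the area formula, each projection of $\Sing T$ has measure at most $2\mu_T(\Sing T)=0$. A spacelike plane is transverse to both factors, since these are null.
\end{proof}

No twist or curvature condition is needed here. On the other hand, the current of a discontinuous optimal map may have a boundary, about which our theorem says nothing. So the theorem of \cite{DF} is not a consequence of ours.

\begin{remark}\label{sharp}
We close by showing that Theorem~\ref{main} is sharp. In signature $(n,2)$, the form
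\[
(dx_1\wedge dx_2-dy_1\wedge dy_2)\wedge dx_3\wedge\dots\wedge dx_n
\]
is a calibration of the kind found by Mealy \cite{Me}. Indeed, on a graph with singular values $\lambda_1,\lambda_2\le1$ its value is at least $1-\lambda_1\lambda_2\ge\sqrt{(1-\lambda_1^2)(1-\lambda_2^2)}$. Near the origin it calibrates the variety $(y_1+iy_2)^2=(x_1+ix_2)^3$, which has no null points there and is singular along $\R^{n-2}$.

In signature $(n,1)$, consider the graph of the distance to a convex body, over the exterior of the body. It is ruled by null rays, so it has no compactly supported admissible modification, and it is maximizing. All of its points are null, and it need not be $C^2$. Thus the null points can be shown to be small only in the sense of mass.
\end{remark}

\end{document}
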